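\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Over-parameterized\\ ReLU Implicit Networks via Path Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicit neural network computes its features by solving an equilibrium equation, which must stay solvable during training. Gao, Liu, Liu, Rajan and Gao stated that gradient flow trains a ReLU implicit network on $n$ samples at a linear rate, with probability $1-\delta$, once the width is $\Omega(n^2\lambda_0^{-2}\log(n/\delta))$. Here $\lambda_0$ is the least eigenvalue of a Gram matrix of the data. We prove this theorem in full from one scalar differential inequality, which gives the rate and the well-posedness together. For gradient descent, where the original proof has a gap, we obtain the stated rate at this width for all sufficiently small constant step-sizes, and at width $\tilde\Omega(n^4\lambda_0^{-4})$ for all step-sizes up to $1/(50n)$. We do not obtain quadratic width and the stated step-size of order $\lambda_0/n^2$ simultaneously.
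\end{abstract}

\section{Introduction}

\textbf{1) Background and Motivation:}
Implicit networks \cite{bai,elghaoui} are infinitely deep and share their weights across layers, so width bounds that grow with the depth say nothing about them. Gao et al.\ \cite{gao} gave a convergence theory for such networks with ReLU activation, covering gradient flow (their Theorem~3.1) and gradient descent (their Theorem~3.2). Their argument computes the Gram matrix of the prediction dynamics and bounds the gradient of each of the four parameter blocks. It then maintains six estimates in a joint induction.

We replace this argument by a bound on the length of the training path. This also addresses two gaps. First, Lemmas~3.5 and 3.6 of \cite{gao} need width $\Omega(n\norm{X}^2\norm{\hat y(0)-y}^2/\lambda_0^3)$, where $X$ is the data matrix. This can be of order $n^3/\lambda_0^3$, which is more than the theorems assume. Second, the last display of their Appendix~A.8 needs $C_0c^2n\le\lambda_0/2$ for large constants $C_0,c$, whatever the step-size, although $\lambda_0\le1/2$.

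\medskip\noindent
\textbf{2) Preliminaries on Implicit Networks:}
Let $\sigma(t)=\max\{t,0\}$, and let $(x_i,y_i)\in\R^d\times\R$, $i\in[n]$, be the data. The parameters are $\theta=(A,W,u,v)$, with $A\in\R^{m\times m}$, $W\in\R^{m\times d}$ and $u,v\in\R^m$. With $\tg=\gamma/\sqrt m$, the network of \cite{gao} is
\begin{equation}\label{eq:net}
p_i=\frac{Wx_i}{\sqrt m},\quad \phi_i=\sigma(p_i),\quad q_i=\tg Az_i+\phi_i,\quad z_i=\sigma(q_i),\quad \hat y_i=u^Tz_i+v^T\phi_i .
\end{equation}
All four blocks are trained on the loss $L=\frac12\norm r^2$, where $r=\hat y-y$. We write $\Phi$ for the matrix with rows $\phi_i^T$, and set
\[
G^\infty_{ij}=\mathbb E_{w\sim N(0,I_d)}[\sigma(w^Tx_i)\sigma(w^Tx_j)],\qquad \lambda_0=\lambda_{\min}(G^\infty).
\]
Throughout, $0<\gamma\le1/8$. This covers the range $\gamma\le\min\{1/2,1/(4c)\}$ of \cite{gao}. There $c\sqrt m$ is a high-probability bound on the norm of an $m\times m$ standard Gaussian matrix, so $c\ge2$.

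\medskip\noindent
\textbf{3) Main Results:}
Suppose $\Phi\Phi^T\succeq\mu^2I$. The gradient in $v$ alone then forces $\norm r$ to fall by at least $\mu$ per unit of distance that $\theta$ travels. Hence the whole path has length at most $\norm{r(0)}/\mu$. At quadratic width, this is too short to spoil either the bound on $\Phi$ or the equilibrium equation. For labels $|y_i|=O(1)$, we obtain the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Theorem~\ref{thm:flow} is the gradient flow theorem of \cite{gao}, with the same width, rate and probability. Its proof uses no upper bound on any gradient and no control of activation patterns.
\item Theorem~\ref{thm:gd}(i) gives the gradient descent rate $(1-\alpha\lambda_0/2)^k$ of \cite{gao}, for all $k$, at the same width. The constant step-size $\alpha$ must lie below a threshold that is not explicit.
\item Theorem~\ref{thm:gd}(ii) gives this rate for every $\alpha\le1/(50n)$, and so for every $\alpha\le\lambda_0/(25n^2)$, at width $\tilde\Omega(n^4/\lambda_0^4)$.
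\end{enumerate}
Results (ii) and (iii) fall short of Theorem~3.2 of \cite{gao}, which asserts quadratic width and step-size $O(\lambda_0/n^2)$ together. That theorem also prints $n^2/\lambda_0$ in place of $n^2/\lambda_0^2$. We read this as a misprint, because the initial eigenvalue bound it relies on (their Lemma~3.3) assumes the latter. We claim nothing at the smaller width.

\medskip\noindent
\textbf{Notation:}
The norm $\norm\cdot$ is Euclidean for vectors, including $\theta$, and is the operator norm for matrices. From now on $C,c>0$ are absolute constants that may change between occurrences, and $\tilde\Omega$ hides logarithms. We fix $\delta\in(0,1)$.

\section{Well-Posedness and the Chain Rule}

\begin{assume}[Random Initialization]\label{as:init}
The entries of $\theta_0=(A_0,W_0,u_0,v_0)$ are independent. Those of $A_0,W_0$ are $N(0,1)$, and those of $u_0,v_0$ are uniform on $\{-1,1\}$.
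\end{assume}

\subsection{Forward propagation}
On the set $U=\{\theta:\norm A\le4\sqrt m\}$ we have $\tg\norm A\le1/2$, so the forward iteration is a contraction. Appendix~\ref{app:forward} derives the following consequences.

\begin{lem}\label{lem:forward}
For $\theta\in U$, the equilibrium $z_i$ exists, is unique, and satisfies $\frac23\norm{\phi_i}\le\norm{z_i}\le2\norm{\phi_i}$. For $\theta,\theta'\in U$,
\[
\norm{\phi_i'-\phi_i}\le\norm{W'-W}/\sqrt m,\qquad
\norm{z_i'-z_i}\le2\norm{\phi_i'-\phi_i}+2\tg\norm{A'-A}\norm{z_i}.
\]
\end{lem}

\subsection{Backward propagation}
Take diagonal matrices $D_i,E_i$ with entries in $[0,1]$, and put $b_i=(I-\tg A^TD_i)^{-1}u$. Let $J(\theta;D,E)$ be the matrix whose $i$-th row, in the blocks $(A,W,u,v)$, is
\begin{equation}\label{eq:J}
\bigl(\tg D_ib_iz_i^T,\ \ m^{-1/2}E_i(D_ib_i+v)x_i^T,\ \ z_i,\ \ \phi_i\bigr).
\end{equation}
We call $(D,E)$ a \emph{pattern at $\theta$} if $D_i=\operatorname{diag}\sigma'(q_i)$ and $E_i=\operatorname{diag}\sigma'(p_i)$, where each occurrence of $\sigma'(0)$ may be any number in $[0,1]$. Let $\cJ(\theta)$ be the convex hull of the matrices $J(\theta;D,E)$ over these patterns. The next lemma is proved in Appendix~\ref{app:chain}.

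\begin{lem}[Chain Rule]\label{lem:chain}
Along an absolutely continuous curve $\theta(t)$ in $U$, for almost every $t$ we have $\dot r=J\dot\theta$ for all $J\in\cJ(\theta(t))$.
\end{lem}

\section{Global Convergence of Gradient Flow and Gradient Descent}

\subsection{Continuous time analysis}
A \emph{gradient flow} is an absolutely continuous curve from $\theta_0$ such that, for almost every $t$, $\dot\theta=-J^Tr$ for some $J\in\cJ(\theta(t))$. This includes every solution of the differential equation in \cite{gao}, under any convention for $\sigma'(0)$. The proof rests on the classical length estimate of \L ojasiewicz and Polyak \cite{loj,polyak}.

\begin{lem}[Path Length]\label{lem:length}
Let $\xi,\eta$ be absolutely continuous curves and let $\mu>0$. Suppose $\inn{\eta}{\dot\eta}=-\norm{\dot\xi}^2$ and $\norm{\dot\xi}\ge\mu\norm\eta$ almost everywhere on $[0,t]$. Then
\[
\norm{\eta(t)}\le e^{-\mu^2t}\norm{\eta(0)},\qquad \mu\norm{\xi(t)-\xi(0)}\le\norm{\eta(0)}-\norm{\eta(t)}.
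\]
\end{lem}
\begin{proof}
Almost everywhere on $\{\eta\ne0\}$, the derivative of $\norm\eta$ is $-\norm{\dot\xi}^2/\norm\eta$, so
\[
\frac{d}{dt}\norm\eta\le-\mu\norm{\dot\xi}\le-\mu^2\norm\eta .
\]
Almost everywhere on $\{\eta=0\}$, all three terms vanish. Integration gives both claims.
\end{proof}

\begin{assume}[Training Data]\label{as:data}
The $x_i$ are unit vectors, and no two are parallel.
\end{assume}

Set
\[
\mu=\tfrac34\sqrt{\lambda_0},\qquad \rho=\norm y+\sqrt{10n\log(12n/\delta)},\qquad R=3\rho/\mu,\qquad B=\{\theta:\norm{\theta-\theta_0}\le R\}.
\]
Our width condition, with $C$ large enough, is
\begin{equation}\label{eq:width}
m\ge Cn\rho^2/\lambda_0^2 .
\end{equation}
It displays the dependence on the labels, which the theorems of \cite{gao} leave implicit. For $|y_i|=O(1)$ it reads $m=\Omega(n^2\lambda_0^{-2}\log(n/\delta))$. Standard concentration bounds give the next lemma (Appendix~\ref{app:init}).

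\begin{lem}\label{lem:init}
Under Assumptions~\ref{as:init} and \ref{as:data}, $0<\lambda_0\le1/2$. If \eqref{eq:width} holds, then with probability at least $1-\delta/2$ the point $\theta_0$ is \emph{good}, meaning that
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\norm{A_0}\le3\sqrt m$, $\norm{r(\theta_0)}\le\rho$, and $\frac12\le\norm{\phi_i(\theta_0)}\le1$ for all $i$;
\item $B$ lies in the interior of $U$, and $\Phi\Phi^T\succeq\mu^2I$ on $B$.
\end{enumerate}
\end{lem}

\begin{thm}[Gradient Flow]\label{thm:flow}
Let Assumptions~\ref{as:init} and \ref{as:data} and condition \eqref{eq:width} hold. With probability at least $1-\delta$, a gradient flow exists on $[0,\infty)$, and every gradient flow stays in $U$ and satisfies
\[
\norm{\hat y(t)-y}^2\le e^{-\lambda_0t}\norm{\hat y(0)-y}^2\qquad\text{for all }t\ge0 .
\]
\end{thm}
\begin{proof}
Let $\theta_0$ be good. While the flow is in $B$, Lemma~\ref{lem:chain} and the last block of \eqref{eq:J} give
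\[
\inn{r}{\dot r}=\inn{J^Tr}{\dot\theta}=-\norm{\dot\theta}^2,\qquad \norm{\dot\theta}\ge\norm{\dot v}=\norm{\Phi^Tr}\ge\mu\norm r .
\]
By Lemma~\ref{lem:length}, $\norm{\theta(t)-\theta_0}\le\rho/\mu=R/3$, so the flow never reaches the boundary of $B$. The same lemma gives the rate, since $2\mu^2\ge\lambda_0$.

For existence, note that on $B$ the map $\theta\mapsto\{-J^Tr:J\in\cJ(\theta)\}$ is bounded, has closed graph, and has nonempty convex values. Such a differential inclusion has a solution, and each solution continues for all time or until it meets the boundary \cite[\S7]{filippov}.
\end{proof}

\subsection{Discrete time analysis}
Gradient descent is the iteration $\theta_{k+1}=\theta_k-\alpha J_k^Tr_k$. Here $r_k=r(\theta_k)$, and $J_k$ is \eqref{eq:J} at $\theta_k$ with a fixed value $\sigma'(0)\in[0,1]$. Call a run of steps $\theta_j,\dots,\theta_k$ \emph{productive} if it satisfies the discrete form of Lemma~\ref{lem:length}:
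\begin{equation}\label{eq:prod}
\norm{r_k}^2\le(1-\alpha\lambda_0/2)^{k-j}\norm{r_j}^2,\qquad \tfrac\mu2\norm{\theta_k-\theta_j}\le\norm{r_j}-\norm{r_k}.
\end{equation}
A concatenation of productive runs is productive. Call a ball $B'\subseteq B$ centered at $\theta_0$ \emph{stable} if any two matrices in $\bigcup_{\theta\in B'}\cJ(\theta)$ differ by at most $\mu/4$ in norm.

The next three lemmas assume the hypotheses of Theorem~\ref{thm:flow} and $0<\alpha\le1/(50n)$. Their proofs are in Appendices~\ref{app:step}--\ref{app:stable}.

\begin{lem}\label{lem:step}
Let $\theta_0$ be good. Then $\norm J\le K:=5\sqrt n$ for all $\theta\in B$ and $J\in\cJ(\theta)$. Every step with both ends in a stable ball is productive.
\end{lem}

Outside a stable ball, a step across a ReLU kink might increase the loss. Over a fixed length of time, however, small steps make progress, no matter how small the residual is.

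\begin{lem}\label{lem:window}
Let $\theta_0$ be good and let $\tau>0$. For all sufficiently small $\alpha$, every run of $\lceil\tau/\alpha\rceil$ steps contained in $B$ is productive, wherever it starts.
\end{lem}

\begin{lem}\label{lem:stable}
(i) Almost every good $\theta_0$ has a stable ball of positive radius. (ii) If
\begin{equation}\label{eq:wide}
m\ge Cn^3\rho^2\lambda_0^{-4}\log^3(8mn/\delta),
\end{equation}
then with probability at least $1-\delta$, $\theta_0$ is good and $B$ itself is stable.
\end{lem}

\begin{thm}[Gradient Descent]\label{thm:gd}
Let Assumptions~\ref{as:init} and \ref{as:data} and condition \eqref{eq:width} hold. There is $\alpha_0>0$, depending on the data and on $m,\gamma,\delta$, with the following property. Suppose that either
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $0<\alpha\le\alpha_0$, or
\item $0<\alpha\le1/(50n)$ and \eqref{eq:wide} holds.
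\end{enumerate}
Then, with probability at least $1-\delta$, all iterates lie in $U$ and
\[
\norm{\hat y(k)-y}^2\le(1-\alpha\lambda_0/2)^k\norm{\hat y(0)-y}^2\qquad\text{for all }k\ge0 .
\]
\end{thm}
\begin{proof}
Let $\theta_0$ be as in the corresponding part of Lemma~\ref{lem:stable}. We show by induction that the run from $0$ to $k$ is productive. Suppose this holds for all smaller indices. Then each of the first $k$ steps has length at most $\alpha K\rho\le\rho/\mu$, and $\theta_0,\dots,\theta_{k-1}$ lie within $2\rho/\mu$ of $\theta_0$. Hence $\theta_0,\dots,\theta_k\in B$. It suffices to find a productive run that ends at $k$ and starts earlier.

In case (ii), the last step is such a run, by Lemma~\ref{lem:step}.

In case (i), choose $\tau>0$ so that the ball of radius $\tau K\rho$ is stable. If $k\alpha<\tau$, the last step lies in this ball and Lemma~\ref{lem:step} applies. Otherwise Lemma~\ref{lem:window} applies to the last $\lceil\tau/\alpha\rceil$ steps. Thus, for almost every good $\theta_0$, the conclusion holds for all small $\alpha$. By Fatou's lemma, its probability has lower limit at least $1-\delta/2$ as $\alpha\to0$. This gives a deterministic $\alpha_0$.
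\end{proof}

\section{Related works}
The model and the idea of bounding the gradient below through $\Phi$ are due to \cite{gao}. Gao and Gao \cite{gaogao} and Ling et al.\ \cite{ling} treat related implicit networks by the method of Nguyen \cite{nguyen}, again with one estimate per parameter block. For gradient descent, they require the least eigenvalue of the feature Gram matrix to exceed a bound on the squared Lipschitz constant of the predictions in the hidden weights. In the scaling \eqref{eq:net}, the former is below $1$ and the latter is of order $n$, so that approach does not apply.

Path length bounds for over-parameterized least squares were developed by Oymak and Soltanolkotabi \cite{oymak}. The closest work in method is that of Polaczyk and Cyranka \cite{polaczyk} on one hidden layer. They study a differential inclusion and, like \cite{nguyen} and the present paper, perturb the least singular value of the features. They control the weights by Gr\"onwall estimates, and pass to discrete time with a non-explicit step-size that depends on the target accuracy. Our proof of Lemma~\ref{lem:window} divides by the residual before taking the limit, so one step-size serves every accuracy.

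Lemma~\ref{lem:chain} is an elementary case of the conservative calculus of \cite{bp,blps}. Schechtman \cite{schechtman} studies how such chain rules pass to limits. The kink argument for $\lambda_0>0$ is adapted from Du et al.\ \cite{du}, and the count of activation changes in Lemma~\ref{lem:stable}(ii) follows the approach of \cite{du,allenzhu}.

\section{Conclusion and Future Work}
One path length estimate proves the gradient flow theorem of \cite{gao} at its stated width. The same estimate extends to gradient descent with a small constant step-size. We leave open whether every step-size $\alpha\le c\lambda_0/n^2$ works at that width. The general rates of Chzhen and Schechtman \cite{chzhen} for subgradient descent deteriorate as the nonsmooth structure grows more complex, so a proof may have to use the randomness of the network along the trajectory.

\appendix
\section{Appendix}
Theorem~\ref{thm:flow} uses only Appendices~\ref{app:forward}--\ref{app:init}. We omit the sample index $i$ when it is fixed.

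\subsection{Proof of Lemma~\ref{lem:forward}}\label{app:forward}
The map $T(\zeta)=\sigma(\tg A\zeta+\phi)$ is $\frac12$-Lipschitz. It therefore has a unique fixed point $z$, and
\begin{equation}\label{eq:fix}
\norm{z-\zeta}\le2\norm{T(\zeta)-\zeta}\qquad\text{for every }\zeta .
\end{equation}
Since $T(0)=\phi$, we have $\norm{z-\phi}\le\frac12\norm z$, which gives both bounds on $\norm z$. The bound on $\phi'-\phi$ holds because $\sigma$ is $1$-Lipschitz and $\norm x=1$. The bound on $z'-z$ is \eqref{eq:fix} at $\theta'$ with $\zeta=z$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
By Lemma~\ref{lem:forward}, all quantities in \eqref{eq:net} are absolutely continuous along the curve. Fix a time at which they and $\theta$ are differentiable. The product rule gives
\begin{equation}\label{eq:smooth}
\dot p=\dot Wx/\sqrt m,\qquad \dot q=\tg(\dot Az+A\dot z)+\dot\phi,\qquad \dot r_i=\dot u^Tz+u^T\dot z+\dot v^T\phi+v^T\dot\phi .
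\end{equation}
Moreover, every pattern satisfies
\begin{equation}\label{eq:kink}
\dot\phi=E\dot p,\qquad \dot z=D\dot q .
\end{equation}
This is clear for a nonzero coordinate of $p$ or $q$. If a coordinate $f$ is zero, then $\sigma(f)$ and $\sigma(f)-f$ are both at a minimum, so $\sigma(f)$ and $f$ both have derivative zero.

Solving for $\dot z$ gives $u^T\dot z=b^TD(\tg\dot Az+\dot\phi)$, and substitution gives $\dot r=J(\theta;D,E)\dot\theta$. This identity passes to convex combinations. \qed

\subsection{Proof of Lemma~\ref{lem:init}}\label{app:init}
The diagonal entries of $G^\infty$ equal $1/2$, so $\lambda_0\le1/2$. If $a^TG^\infty a=0$, then $\sum_ja_j\sigma(w^Tx_j)=0$ for all $w$. Choose $w$ orthogonal to $x_i$ and to no other $x_j$. Every term other than the $i$-th is differentiable at $w$, which forces $a_i=0$. Hence $\lambda_0>0$.

Under \eqref{eq:width}, each of the following three steps fails with probability at most $\delta/6$.
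\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $\norm{A_0}\le3\sqrt m$, except with probability $e^{-m/2}$ \cite[Theorem~II.13]{ds}.
\item Each entry of $\Phi_0\Phi_0^T$ is an average of $m$ independent variables with sub-exponential norm at most $C$. By Bernstein's inequality \cite[\S2.8]{vershynin}, it is within $\epsilon=\lambda_0/(4n)$ of its mean $G^\infty_{ij}$, except with probability $2e^{-cm\epsilon^2}$. A union bound gives $\Phi_0\Phi_0^T\succeq\frac34\lambda_0I$ and $\frac38\le\norm{\phi_i}^2\le\frac58$.
\item Condition on $A_0,W_0$ satisfying (a) and (b). Each $\hat y_i$ is a Rademacher sum of variance $\norm{z_i}^2+\norm{\phi_i}^2\le5$. Hoeffding's inequality \cite[\S2.2]{vershynin} gives $\pb(|\hat y_i|>s)\le2e^{-s^2/10}$. Taking $s^2=10\log(12n/\delta)$ yields $\norm{r(\theta_0)}\le\rho$.
\end{enumerate}
Condition \eqref{eq:width} also gives $R\le\frac1{10}\sqrt{m\lambda_0/n}$. On $B$ we therefore have $\norm A\le3.1\sqrt m$ and $\norm{\Phi-\Phi_0}_F\le R\sqrt{n/m}\le\frac1{10}\sqrt{\lambda_0}$. The least singular value of $\Phi$ is then at least $(\frac{\sqrt3}2-\frac1{10})\sqrt{\lambda_0}\ge\mu$. \qed

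\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Since $R\le\sqrt m/10$, on $B$ we have $\norm u,\norm v\le1.1\sqrt m$, $\norm b\le2.2\sqrt m$, $\norm\phi\le1.1$ and $\norm z\le2.2$. The blocks of \eqref{eq:J} thus have Euclidean norms at most $0.7$, $3.3$, $2.2$ and $1.1$. Each row has norm at most $5$, so $\norm J\le K$.

Put $g=J_k^Tr_k$, so that $\norm g\ge\mu\norm{r_k}$. By Lemma~\ref{lem:chain}, $r_{k+1}=r_k-\alpha\bar Jg$, where $\bar J$ is an average of Jacobians along the step. Stability gives $\norm{\bar J^Tr_k-g}\le\frac\mu4\norm{r_k}\le\frac14\norm g$. Since $\alpha K^2\le\frac12$,
\[
\norm{r_{k+1}}^2\le\norm{r_k}^2-\tfrac32\alpha\norm g^2+\alpha^2K^2\norm g^2\le\norm{r_k}^2-\alpha\norm g^2 .
\]
The first part of \eqref{eq:prod} follows from $\mu^2\ge\lambda_0/2$. The second is trivial if $r_k=0$. Otherwise
$\norm{r_k}-\norm{r_{k+1}}\ge\alpha\norm g^2/(2\norm{r_k})\ge\frac\mu2\norm{\alpha g}$. \qed

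\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}
Suppose there are step-sizes $\alpha_\nu\to0$ and runs of $N_\nu=\lceil\tau/\alpha_\nu\rceil$ steps in $B$ that are not productive. We rescale these runs and apply Lemma~\ref{lem:length} to their limit.

Interpolate each run linearly, spending time $\alpha_\nu$ on each step, to get a curve $\theta^\nu(t)$ in $B$. A superscript $\nu$ denotes evaluation along this curve. The number $s_\nu=\norm{r^\nu(0)}$ is positive, since otherwise the run would be constant and productive. It is also bounded, since $B$ is compact. One step multiplies $\norm r$ by at most $1+\alpha_\nu K^2$. Hence $r^\nu$ and $\dot\theta^\nu$ are $O(s_\nu)$, uniformly in $t$ and $\nu$.

All quantities in \eqref{eq:net} are Lipschitz on $B$. By the Arzel\`a--Ascoli theorem, along a subsequence and uniformly on $[0,\tau]$,
\[
\theta^\nu\to\theta^*,\qquad \frac{r^\nu}{s_\nu}\to\bar r,\qquad \frac{f^\nu-f^\nu(0)}{s_\nu}\to\bar f\quad\text{for } f=\theta,p_i,\phi_i,q_i,z_i .
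\]
These functions are uniformly Lipschitz, so their derivatives converge weakly in $L^2$. We may also assume that each coordinate of $p_i^\nu(0)/s_\nu$ and $q_i^\nu(0)/s_\nu$ converges in $[-\infty,\infty]$. Divide \eqref{eq:smooth} by $s_\nu$ and take weak limits. This shows that the derivatives of the barred functions satisfy \eqref{eq:smooth} almost everywhere, with coefficients evaluated at $\theta^*(t)$.

Fix such a time $t\in(0,\tau)$. Let $(D^\nu,E^\nu)$ and $J^\nu$ be the pattern and Jacobian used in the step containing $t$. We claim that, for large $\nu$, the barred derivatives satisfy \eqref{eq:kink} with this pattern. Consider one coordinate of $q$, and let $\ell=\lim q^\nu(0)/s_\nu$.
\begin{itemize}[leftmargin=*]
\item If $\ell+\bar q(t)\ne0$, which includes $\ell=\pm\infty$, then $q^\nu$ has one sign on a fixed neighborhood of $t$ for all large $\nu$. Hence $\dot{\bar z}=D^\nu\dot{\bar q}$ in this coordinate.
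\item If $\ell+\bar q(t)=0$, then $\bar z=\sigma(\ell+\bar q)-\sigma(\ell)$. Both derivatives vanish at $t$, as in Appendix~\ref{app:chain}.
\end{itemize}
The same argument applies to $p$, which proves the claim.

The algebra of Appendix~\ref{app:chain} now gives $\dot{\bar r}=J(\theta^*(t);D^\nu,E^\nu)\dot{\bar\theta}$ for large $\nu$. The matrix $J(\theta;D,E)$ is continuous in $\theta$, uniformly in $(D,E)$. So $J^\nu\dot{\bar\theta}\to\dot{\bar r}$ almost everywhere. Also $\dot\theta^\nu/s_\nu=-(J^\nu)^T\bar r+o(1)$ uniformly. Weak convergence and then dominated convergence give, for every $t\le\tau$,
\[
\int_0^t\norm{\dot{\bar\theta}}^2=\lim_\nu\int_0^t\inn{\dot\theta^\nu/s_\nu}{\dot{\bar\theta}}=-\lim_\nu\int_0^t\inn{\bar r}{J^\nu\dot{\bar\theta}}=-\int_0^t\inn{\bar r}{\dot{\bar r}} .
\]
The $v$-block gives $\dot{\bar v}=-\Phi(\theta^*)^T\bar r$, so $\norm{\dot{\bar\theta}}\ge\mu\norm{\bar r}$. Thus Lemma~\ref{lem:length} applies. Since $\bar\theta(0)=0$ and $\norm{\bar r(0)}=1$, it yields
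\[
\norm{\bar r(\tau)}^2\le e^{-2\mu^2\tau}<e^{-\lambda_0\tau/2},\qquad \tfrac\mu2\norm{\bar\theta(\tau)}<1-\norm{\bar r(\tau)} .
\]
Both inequalities are strict, and $N_\nu\alpha_\nu\to\tau$. Hence the runs satisfy \eqref{eq:prod} for large $\nu$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
Fix a sample and write $\omega=(A,W)$. Let $\mathcal E$ be the set of $\omega$ with $\norm A\le3\sqrt m$ and $\frac12\le\norm\phi\le1$. By steps (a) and (b) of Appendix~\ref{app:init}, its Gaussian measure is at least $2/3$.

For a neuron $j\in[m]$ with rows $a_j,w_j$, put $h^j=(w_j^Tx,\,a_j^Tz)\in\R^2$. Then $\sqrt m\,p_j=h^j_1$ and $\sqrt m\,q_j=\psi(h^j)$, where $\psi(h)=\sigma(h_1)+\gamma h_2$. Call $j$ \emph{$t$-critical} if $h^j$ is within distance $t$ of $\{h_1=0\}\cup\{\psi=0\}$. We claim that
\begin{equation}\label{eq:anti}
\pb(\omega_0\in\mathcal E\text{ and $j$ is $t$-critical})\le Ct\qquad(0\le t\le1).
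\end{equation}
For the line $\{h_1=0\}$ this is immediate. Suppose $h^j$ is within $t$ of $\{\psi=0\}$, so that $z_j\le2t/\sqrt m$. Let $z'$ be the equilibrium with $a_j,w_j$ replaced by zero. By \eqref{eq:fix}, $\norm{z'-z}\le2z_j\le4t/\sqrt m$. Hence $\norm{z'}\ge\frac13-4/\sqrt m\ge\frac14$, and the pair $(w_j^Tx,\,a_j^Tz')$ is within $13t$ of $\{\psi=0\}$.

Condition on the other rows, which determine $z'$. When $\norm{z'}\ge\frac14$, this pair is Gaussian with covariance at least $I/16$. Since $\{\psi=0\}$ lies in the union of two lines, \eqref{eq:anti} follows.

\medskip\noindent
(i) By \eqref{eq:anti} with $t=0$, at almost every good $\theta_0$ no coordinate of any $p_i$ or $q_i$ vanishes. Near such a point the pattern is constant, so the Jacobian is single-valued and continuous.

\medskip\noindent
(ii) Take $t=(R^2/m)^{1/3}\le1$. By \eqref{eq:anti} and Markov's inequality, the set $S$ of $\omega\in\mathcal E$ with at most $Ctm$ $t$-critical neurons has measure at least $1/2$. A standard Gaussian vector lies within distance $R$ of any such set, except with probability $e^{-R^2/2}$ (Gaussian isoperimetry \cite{ledoux}). Here $e^{-R^2/2}\le\delta/(4n)$. We may therefore choose $\omega^*\in S$ within $R$ of $\omega_0$.

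Let $\theta_0$ be good and let $\theta\in B$. Lemma~\ref{lem:forward} gives $\norm{z-z^*}\le5R/\sqrt m$, so
\[
\sum_j\norm{h^j(\omega)-h^j(\omega^*)}^2=\norm{(W-W^*)x}^2+\norm{Az-A^*z^*}^2\le CR^2=Ct^3m .
\]
Thus at most $Ctm$ of the points $h^j$ move by more than $t$. Every other neuron that is not $t$-critical at $\omega^*$ keeps its pattern entries. This applies to $\theta_0$ as well, so any patterns at $\theta$ and at $\theta_0$ differ in at most $Ctm$ entries.

The matrix $(I-\tg A_0^TD_0)^{-1}$ has norm at most $2$ on $\mathcal E$ and is independent of $u_0$. Hoeffding's inequality gives $\norm{b_0}_\infty\le\beta:=\sqrt{8\log(8mn/\delta)}$, except with probability $\delta/(4n)$. Consequently $(D-D_0)b_0$ and $(E-E_0)(D_0b_0+v_0)$ have norm at most $C\beta\sqrt{tm}$. The same bound holds for $b-b_0$, because $R\le\sqrt{tm}$ and
\[
(I-\tg A^TD)(b-b_0)=u-u_0+\tg(A-A_0)^TD_0b_0+\tg A^T(D-D_0)b_0 .
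\]
Also $\norm{z-z_0}+\norm{\phi-\phi_0}\le C\sqrt t$. So the row \eqref{eq:J} differs from its initial value by at most $C\beta\sqrt t$.

A union bound over the samples adds $\delta/2$ to the failure probability of Lemma~\ref{lem:init}. It gives $\norm{J-J_0}\le C\beta\sqrt{nt}$ for all $\theta\in B$ and $J\in\cJ(\theta)$. By \eqref{eq:wide} this is at most $\mu/8$, so $B$ is stable. \qed

\end{document}
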